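# A triangle inequality for serial correlations in locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial correlation in a functional time series is commonly measured by the Hilbert–Schmidt norms of the autocovariance operators. It is investigated how these norms constrain each other across lags. After division by the norm at lag zero, their arccosines are shown to be subadditive in the lag, for every locally stationary series. This determines all implications between hypotheses of relevant serial correlation at two lags. For several lags, a Bessel-type inequality is obtained whose best constant is $\sqrt2$, as opposed to $1$ for real-valued series.

## 1. Introduction

When a time series consists of curves, its autocovariance at a given lag is an operator, which is usually summarised by its Hilbert–Schmidt norm. These norms enter portmanteau tests (Horváth et al., 2013; Kokoszka et al., 2017), measures of deviation from white noise (Bagchi et al., 2018) and correlograms (Mestre et al., 2021).

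Bücher, Dette and Heinrichs (2020) introduce a version $\|M_h\|_{2,3}$ for locally stationary series. They test the relevant hypotheses $\|M_h\|_{2,3}\le\Delta_h$, with a separate threshold for each lag $h$; see Bastian (2024) for related work. The thresholds are left to the practitioner, and the question arises whether they may be chosen independently. For instance, how much correlation is possible at lag one if there is little at lag two?

For a real-valued stationary series the answer is classical. Autocorrelations are cosines of angles, and angles satisfy the triangle inequality; see Heathcote and Pitman (1972) for inequalities of this type. The argument extends to the trace norm by means of the Bures angle (Nielsen and Chuang, 2000, Section 9.2.2). It does not extend to the Hilbert–Schmidt norm, for which the corresponding angle between random functions violates the triangle inequality (Example 4.1).

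The available substitute is weaker. The squared norms, divided by their value at lag zero, are RV coefficients (Escoufier, 1973), and so they form a non-negative, positive semidefinite sequence. More precisely, they are inner products of positive semidefinite operators. Such inner products are known to satisfy further constraints (Laurent and Piovesan, 2015), but we are not aware of a sharp bound relating two lags. The Herglotz theorem of van Delft and Eichler (2020) describes the operators rather than their norms.

This paper shows that the triangle inequality does hold along a locally stationary series, in any dimension and without any loss. Consequently, exactly the same pairs of correlations are possible at two lags as for real-valued series. The analogy ends when more lags are involved: the inequality of Boas (1941) and Bellman (1944) fails for functional series, and we determine the best constant that restores it. As a by-product, the portmanteau hypothesis up to lag $H$ yields bounds at all lags that were not tested.

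The proofs use the harmonic mean of left and right multiplication by two matrices, together with its Fourier representation. These tools come from the theory of matrix means (Hiai and Kosaki, 1999; Bhatia and Parthasarathy, 2000).

Section 2 fixes the notation. The inequalities are stated in Section 3, Section 4 contains examples, and the proofs are given in Section 5.

## 2. Mathematical Preliminaries

The norm of $L^2([0,1]^d)$ is denoted by $\|\cdot\|_{2,d}$, and $\|\cdot\|_2=\|\cdot\|_{2,1}$.

### 2.1. Locally stationary time series

We adopt the setting of Bücher et al. (2020). A centred array $(X_{t,T})$ in $L^2([0,1])$ is *locally stationary* if there are stationary, square-integrable series $(X_t^{(u)})_{t\in\mathbb Z}$, $u\in[0,1]$, such that

$$\|X_{t,T}-X_t^{(u)}\|_2\le\big(|t/T-u|+1/T\big)P_{t,T}^{(u)},\qquad 1\le t\le T,$$

where the random variables $P_{t,T}^{(u)}$ have uniformly bounded second moments. No cumulant or mixing condition will be needed. A real-valued series is identified with its product with a fixed function of unit norm.

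### 2.2. Measures of serial correlation

For $h\in\mathbb Z$, let

$$M_h(u,\tau_1,\tau_2)=\int_0^u\mathbb E\big[X_0^{(w)}(\tau_1)X_h^{(w)}(\tau_2)\big]\,dw .$$

We assume that $M_0\neq0$ and put

$$\rho_h=\frac{\|M_h\|_{2,3}}{\|M_0\|_{2,3}}\in[0,1].$$

Then $\rho_{-h}=\rho_h$. For a stationary series, $\rho_h$ is the ratio of the Hilbert–Schmidt norms of the autocovariance operators at lags $h$ and $0$. If the series is also real-valued, $\rho_h$ is the absolute value of the autocorrelation.

With $\delta_h=\Delta_h/\|M_0\|_{2,3}$, the classical and the relevant hypotheses of Bücher et al. (2020) read

$$H_0^{(h)}:\ \rho_h=0,\qquad H_0^{(h,\Delta)}:\ \rho_h\le\delta_h .$$

Their intersections over $h=1,\dots,H$ are denoted by $\bar H_0^{(H)}$ and $\bar H_0^{(H,\Delta)}$.

## 3. Inequalities between serial correlations at different lags

### 3.1. A triangle inequality

**Theorem 3.1.** *For every locally stationary functional time series and all $h,k\in\mathbb Z$,*

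$$\arccos\rho_{h+k}\le\arccos\rho_h+\arccos\rho_k .$$

*Equivalently, $\rho_{h+k}\ge\rho_h\rho_k-\sqrt{(1-\rho_h^2)(1-\rho_k^2)}$.*

Equality holds for a real-valued series with autocorrelations $\cos(\omega h)$, whenever $h,k\ge0$ and $0\le(h+k)\omega\le\pi/2$.

In particular, $\rho_2\ge2\rho_1^2-1$. Positive semidefiniteness of $(\rho_h^2)$ on three consecutive time points only gives $\rho_2^2\ge2\rho_1^4-1$. For $\rho_1=0.8$ the latter bound is void, while the theorem gives $\rho_2\ge0.28$.

The proof applies in any separable Hilbert space. Distance covariance is the Hilbert–Schmidt norm of the cross-covariance operator of a feature map (Sejdinovic et al., 2013). Theorem 3.1 and Theorem 3.3 below therefore also hold for the auto-distance correlation (Zhou, 2012) of a stationary series with finite mean.

### 3.2. Implications between relevant hypotheses

For two lags, the triangle inequality is the only restriction.

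**Corollary 3.2.** *Let $1\le h<k$. If $k=mh$ for an integer $m$, the set of possible values of $(\rho_h,\rho_k)$ is*

$$\{(x,y)\in[0,1]^2:\ \arccos y\le m\arccos x\}.$$

*Otherwise it is $[0,1]^2$. In both cases, every possible value is attained by a real-valued stationary Gaussian series.*

Thus, for distinct positive lags and thresholds $\delta_h,\delta_k<1$, the hypothesis $H_0^{(k,\Delta)}$ implies $H_0^{(h,\Delta)}$ if and only if $k=mh$ for an integer $m$ and

$$\delta_h\ge\cos\big(m^{-1}\arccos\delta_k\big).$$

In that case a rejection at lag $h$ carries over to lag $k$, without a further test or a correction for multiplicity.

### 3.3. Bounds for sums over several lags

For $h_1,\dots,h_n\in\mathbb Z$, put

$$S=\sum_{i=1}^n\rho_{h_i}^2,\qquad R=\sum_{i\ne j}\rho_{h_i-h_j}^2 .$$

For a real-valued stationary series, the Boas–Bellman inequality states that $S\le1+\sqrt R$.

**Theorem 3.3.** *For every locally stationary functional time series,*

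$$S\le1+\sqrt{2R}.$$

*The constant $\sqrt2$ is best possible: for any $C_0$ and any $C<\sqrt2$, the inequality $S\le C_0+C\sqrt R$ fails for some Gaussian moving average and some lags.*

A set $L\subset\mathbb N$ is called *sum-free* if $h+k\notin L$ for all $h,k\in L$. The odd lags are an example.

**Corollary 3.4.**

*(i) Under $\bar H_0^{(H,\Delta)}$, for every $j\in\mathbb Z$,*

$$\sum_{h=j}^{j+H}\rho_h^2\le1+2\Big\{\sum_{h=1}^H(H+1-h)\,\delta_h^2\Big\}^{1/2}.$$

*Under $\bar H_0^{(H)}$, the sum is at most $1$.*

*(ii) Let $L$ be sum-free. Non-negative numbers $(\rho_h)_{h\in\mathbb N}$ that vanish outside $L$ belong to a locally stationary functional time series if and only if $\sum_{h\in L}\rho_h^2\le1/2$.*

We do not determine the set of all possible vectors $(\rho_1,\dots,\rho_H)$ for $H\ge3$. Example 4.3 shows that it is strictly larger than for real-valued series.

## 4. Examples

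Here and in Section 5, symbols $\xi$ with distinct indices denote independent standard normal variables, and symbols $\psi$ with distinct indices denote orthonormal functions.

**Example 4.1.** Theorem 3.1 is not a statement about three arbitrary random functions. Let $Y=\xi_1\psi_1$, $Z=\xi_2\psi_2$ and $X=Y+Z$. Divide the norm of each cross-covariance by the geometric mean of the norms of the two covariances. The resulting angle between $X$ and either of $Y,Z$ is $\arccos2^{-1/4}<\pi/4$, whereas the angle between $Y$ and $Z$ is $\pi/2$.

**Example 4.2.** Nor does the theorem follow from non-negativity and positive semidefiniteness of the whole sequence $(\rho_h^2)$. The sequence

$$r(h)=\frac{\cos(\pi/5)+\cos(2\pi h/5)}{1+\cos(\pi/5)}$$

has both properties, but $r(2)=0$ and $r(1)=(\sqrt5-1)/2>1/2$.

**Example 4.3.** The series $X_t=\xi_t\psi_1+\xi_{t-1}\psi_2$ has $(\rho_1,\rho_2,\rho_3)=(2^{-1/2},0,0)$. A real-valued stationary series with the same $\rho_1$ and $\rho_2$ satisfies $X_{t-1}+X_{t+1}=\pm\sqrt2X_t$, and hence $\rho_3=2^{-1/2}$.

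**Example 4.4.** Let $h_i=5^i$ for $i=1,\dots,n$, and let $a=n^{-3/4}$. Put $f(0)=1$, $f(\pm h_i)=a$ and $f=0$ elsewhere. For the moving average

$$X_t=\sum_s\sqrt{f(s)}\,\xi_{t-s}\psi_s,$$

the squared norm of the autocovariance operator at lag $h$ is $\sum_sf(s)f(s+h)$. Expansions in base $5$ with digits in $\{-2,\dots,2\}$ are unique, and therefore

$$S=\frac{2na}{1+2na^2},\qquad R=\frac{2n(n-1)a^2}{1+2na^2}.$$

As $n\to\infty$, we obtain $R\to\infty$ and $S/\sqrt R\to\sqrt2$.

## 5. Proofs

Call a sequence $r$ *matricial* if

$$r(h)=\frac1N\sum_{t=1}^N\operatorname{tr}(B_tB_{t+h})$$

for an $N$-periodic sequence $(B_t)_{t\in\mathbb Z}$ of real symmetric positive definite matrices.

The Frobenius norm is denoted by $|\cdot|$. For real random matrices we write $\langle X,Y\rangle=\mathbb E\operatorname{tr}(X^\top Y)$ and $\|X\|^2=\langle X,X\rangle$. All random matrices take finitely many values.

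**Proof of Theorem 3.1.** Let $\alpha,\beta>0$ with $\gamma=\alpha+\beta<\pi/2$. Denote by $\mathcal T(\alpha,\beta)$ the assertion that

$$\frac{r(h+k)-r(0)\cos^2\gamma}{\sin2\gamma}\ \ge\ \frac{r(h)-r(0)\cos^2\alpha}{\sin2\alpha}+\frac{r(k)-r(0)\cos^2\beta}{\sin2\beta}\tag{5.1}$$

for all matricial $r$ and all $h,k\in\mathbb Z$. It is symmetric in $\alpha$ and $\beta$.

It suffices to prove $\mathcal T(\alpha,\beta)$ for all such pairs. Indeed, by Lemma 5.1 below, (5.1) then holds for $r(h)=\rho_h^2$. There is nothing to prove if $\arccos\rho_h+\arccos\rho_k\ge\pi/2$. Otherwise choose $\alpha>\arccos\rho_h$ and $\beta>\arccos\rho_k$. The right-hand side of (5.1) is non-negative, so $\rho_{h+k}\ge\cos(\alpha+\beta)$, and the theorem follows in the limit.

Assume that $\beta\le\alpha$ and $r(0)=1$.

*Step 1: the case $\alpha+2\beta\ge\pi/2$.* Let $(t,\sigma)$ be uniformly distributed on $\{1,\dots,N\}\times\{-1,1\}$, and put

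$$A=B_t,\qquad A_1=B_{t-\sigma h},\qquad A_2=B_{t+\sigma k}.$$

Both pairs $(A,A_i)$ are exchangeable. Hence (5.1) follows from Proposition 5.3 below.

*Step 2: the case $\alpha+2\beta<\pi/2$.* We show that $\mathcal T(\beta,\gamma)$ implies $\mathcal T(\alpha,\beta)$. After replacing $\alpha$ by $\alpha+\beta$ finitely many times, one is in the case of Step 1.

The unit vectors $x_j=N^{-1/2}(B_{j+1},\dots,B_{j+N})$ have Euclidean inner products $r(i-j)$. For a linear combination $y$ of these vectors, let $\Sigma(y)$ denote the sum of its coefficients. Consider

$$y=\sin2\beta\;x_0-\sin2\gamma\;x_h+\sin2\alpha\;x_{h+k},$$

for which $\Sigma(y)>0$. The quantity $|y|^2-\Sigma(y)^2/2$ equals $2\sin2\alpha\sin2\beta\sin2\gamma$ times the difference of the two sides of (5.1). To see this, note that both expressions are affine in $(r(h),r(k),r(h+k))$ with the same coefficients. Moreover, both vanish at $(\cos^2\alpha,\cos^2\beta,\cos^2\gamma)$, because $e^{-2i\alpha}\sin2\beta+e^{2i\beta}\sin2\alpha=\sin2\gamma$. So (5.1) is equivalent to $|y|\ge\Sigma(y)/\sqrt2$.

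The vectors

$$\begin{aligned}
y_1&=\sin2\alpha\;x_0-\sin2\gamma\;x_k+\sin2\beta\;x_{h+k},\\
y_2&=\sin2\beta\;x_k-\sin2\gamma\;x_{h+k}+\sin2\alpha\;x_{h+2k}
\end{aligned}$$

have the same norm and the same coefficient sum as $y$. Since $\sin^22\gamma-\sin^22\beta=\sin2\alpha\,\sin2(\beta+\gamma)$,

$$y_3:=\sin2\gamma\;y_1+\sin2\beta\;y_2=\sin2\alpha\,\big\{\sin2\gamma\;x_0-\sin2(\beta+\gamma)\;x_k+\sin2\beta\;x_{h+2k}\big\}.$$

Assertion $\mathcal T(\beta,\gamma)$ for the lags $k$ and $h+k$ gives $|y_3|\ge\Sigma(y_3)/\sqrt2$. On the other hand,

$$|y_3|\le(\sin2\gamma+\sin2\beta)|y|,\qquad \Sigma(y_3)=(\sin2\gamma+\sin2\beta)\Sigma(y).$$

Therefore $|y|\ge\Sigma(y)/\sqrt2$. $\square$

**Lemma 5.1.** *Let $(q_h)$ be finitely supported. If $\sum_hq_hr(h)\ge0$ for all matricial $r$, then $\sum_hq_h\|M_h\|_{2,3}^2\ge0$ for every locally stationary functional time series.*

*Proof.* Fix $u$ and an orthonormal basis of $L^2([0,1])$. Let $\Gamma_h$ be the $d\times d$ matrix of coefficients of $M_h(u,\cdot,\cdot)$ with respect to the first $d$ basis functions.

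The block matrix $(\Gamma_{t-s})_{s,t=1}^N$ is an integral of covariance matrices. Hence $\Gamma_{t-s}=C_s^\top C_t$ for some $Nd\times d$ matrices $C_1,\dots,C_N$, and

$$\operatorname{tr}(C_sC_s^\top C_tC_t^\top)=|\Gamma_{t-s}|^2\le|\Gamma_0|^2 .$$

Apply the assumption to $B_t=C_tC_t^\top+\eta I$, extended periodically. Letting $\eta\downarrow0$ and then $N\to\infty$ yields $\sum_hq_h|\Gamma_h|^2\ge0$. Now let $d\to\infty$ and integrate over $u$. $\square$

The next lemma requires some notation. For $\lambda,\mu>0$, let

$$g(\lambda,\mu)=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}=\int_{\mathbb R}(\lambda/\mu)^{ix}\,m(dx),\qquad m(dx)=\frac{dx}{\cosh\pi x},$$

where $m$ is a probability measure. For positive definite matrices with spectral decompositions $A=\sum\lambda P_\lambda$ and $B=\sum\mu Q_\mu$, define

$$G=\sum_{\lambda,\mu}g(\lambda,\mu)P_\lambda Q_\mu=\int A^{ix}B^{-ix}\,m(dx).$$

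By the first expression, $AG+GB=2A^{1/2}B^{1/2}$. By the second, $G$ has operator norm at most one. We associate with the pair $(A,B)$ the matrices

$$U=A^{1/2}GB^{1/2},\qquad V=A^{1/2}GG^\top A^{1/2},\qquad W=GBG^\top .$$

Both $V$ and $W$ are positive semidefinite. Multiplying $G^\top A+BG^\top=2B^{1/2}A^{1/2}$ by $A^{1/2}G$ from the left and by $A^{-1/2}$ from the right gives

$$2U=V+A^{1/2}WA^{-1/2}.\tag{5.2}$$

Matrix entries will refer to an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$. Put $g_{jl}=g(\lambda_j,\lambda_l)$, and define two linear maps, depending on $A$ only, by

$$(\mathcal KY)_{jl}=\frac{\lambda_lY_{jl}+\lambda_jY_{lj}}{\lambda_j+\lambda_l},\qquad(\mathcal LY)_{jl}=g_{jl}\frac{Y_{jl}+Y_{lj}}2 .$$

Note that $\mathcal KA=A$. For symmetric $X$, the adjoints satisfy

$$|\mathcal K^*X|^2=\sum_{j,l}(2-g_{jl}^2)X_{jl}^2,\qquad|\mathcal L^*X|^2=\sum_{j,l}g_{jl}^2X_{jl}^2 .$$

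Since $g\le1$, we have $|\mathcal K^*X|^2/6+|\mathcal L^*X|^2/3\le|X|^2/2$. Young's inequality then shows that, for symmetric $X$ and arbitrary $Y,Z$,

$$\langle X,\mathcal KY+\mathcal LZ\rangle\le\tfrac12\|X\|^2+\tfrac32\|Y\|^2+\tfrac34\|Z\|^2 .\tag{5.3}$$

**Lemma 5.2.** *Let $(A,B)$ be an exchangeable pair of random positive definite matrices with $\|A\|=1$. Put $r=\langle A,B\rangle$ and $\varepsilon=r-\|U\|^2$. Then:*

*(i) $\varepsilon\ge0$, $\ \langle A,U\rangle=r$, $\ \langle A,V\rangle=r+\varepsilon$ and $\langle A,W\rangle=r-\varepsilon$.*

*(ii) $V=\mathcal KU+\mathcal LD$ for a random matrix $D$ with $\|D\|^2\le\varepsilon$.*

*(iii) $\langle V-pA,\ \mathcal K(U-pA)\rangle\ge\frac12\|V-pA\|^2-p\varepsilon$ for every $p\in\mathbb R$.*

*Proof.* The matrices $P_\lambda Q_\mu$ are mutually orthogonal in the Frobenius inner product, and $|P_\lambda Q_\mu|^2=\operatorname{tr}(P_\lambda Q_\mu)$. Let $\nu$ be the expectation of the measure with mass $\operatorname{tr}(P_\lambda Q_\mu)$ at $(\lambda,\mu)$. By exchangeability $\nu$ is symmetric, so integrands may be symmetrised.

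(i) We have $r=\int\lambda\mu\,d\nu$ and $\langle A,W\rangle=\|U\|^2=\int\lambda\mu g^2\,d\nu$. Thus $\varepsilon=\int\lambda\mu(1-g^2)\,d\nu\ge0$. Further,

$$\langle A,U\rangle=\int\frac{2\lambda^2\mu}{\lambda+\mu}\,d\nu=r,$$

$$\langle A,V\rangle=\int\lambda^2g^2\,d\nu=\int\Big\{\frac{(\lambda+\mu)^2}2-\lambda\mu\Big\}g^2\,d\nu=r+\varepsilon .$$

(ii) Let $2D=(AG-GB)G^\top=A^{1/2}VA^{-1/2}-W$. As $G$ is a contraction,

$$\|D\|^2\le\tfrac14\int(\lambda-\mu)^2g^2\,d\nu=\varepsilon .$$

Let $\widetilde W=\int A^{ix}WA^{-ix}\,m(dx)$, which has entries $g_{jl}W_{jl}$. Comparing entries in (5.2) and in the definition of $D$ gives

$$2\mathcal KU=V+\widetilde W,\qquad2\mathcal LD=V-\widetilde W .$$

Adding these identities proves (ii).

(iii) Since $B^{-ix}$ is unitary,

$$\langle V,\widetilde W\rangle=\int\mathbb E\,\big|G^\top A^{1/2+ix}GB^{1/2-ix}\big|^2\,m(dx).$$

By the Cauchy–Schwarz inequality and $\|B\|=1$, this is at least the square of

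$$\int\mathbb E\operatorname{tr}\big(G^\top A^{1/2+ix}GB^{3/2-ix}\big)\,m(dx)=\int g^3\sqrt{\lambda\mu}\,\mu\,d\nu=\int g^2\lambda\mu\,d\nu=r-\varepsilon .$$

Moreover, $\langle A,\widetilde W\rangle=\langle A,W\rangle$. Together with (i), this gives

$$\langle V-pA,\widetilde W-pA\rangle\ge(r-\varepsilon)^2-2pr+p^2=(r-\varepsilon-p)^2-2p\varepsilon\ge-2p\varepsilon .$$

The assertion follows from $2\mathcal K(U-pA)=(V-pA)+(\widetilde W-pA)$. $\square$

**Proposition 5.3.** *Let $A,A_1,A_2$ be random positive definite matrices such that $\|A\|=1$ and both pairs $(A,A_i)$ are exchangeable. Let $0<\beta\le\alpha$ and $\gamma=\alpha+\beta<\pi/2\le\alpha+2\beta$. Then*

$$\frac{\langle A_1,A_2\rangle-\cos^2\gamma}{\sin2\gamma}\ \ge\ \frac{\langle A,A_1\rangle-\cos^2\alpha}{\sin2\alpha}+\frac{\langle A,A_2\rangle-\cos^2\beta}{\sin2\beta}.$$

*Proof.* Put

$$p_1=\cos^2\alpha,\qquad p_2=\cos^2\beta,\qquad\kappa=\frac{\sin2\beta}{\sin2\alpha},\qquad c=\frac{\cos\gamma}{\cos\alpha\cos\beta}=1-\tan\alpha\tan\beta .$$

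The restrictions on the angles are used through

$$0<c\le\frac23,\qquad c\kappa p_1=\frac{\cos\gamma\sin\beta}{\sin\alpha}\le\frac12,\qquad c\Big(p_1+\frac{p_2}\kappa\Big)=\frac{\sin2\gamma}{\sin2\beta}\le1 .\tag{5.4}$$

To verify these bounds, let $\varphi=\pi/2-\gamma$. Then $0<\varphi\le\beta\le\alpha$ and $\alpha+\beta+\varphi=\pi/2$. The three pairwise products of $\tan\alpha,\tan\beta,\tan\varphi$ sum to one, so the largest of them, $\tan\alpha\tan\beta$, is at least $1/3$. Next, $\cos\gamma=\sin\varphi\le1/2$. Finally, $\sin2\gamma=\sin2\varphi\le\sin2\beta$, as $\beta<\pi/4$.

Attach the index $i$ to the quantities of Lemma 5.2 for the pair $(A,A_i)$. Expanding $\|A_1^{1/2}A_2^{1/2}-c\,G_1^\top AG_2\|^2\ge0$ gives

$$\langle A_1,A_2\rangle\ge2c\langle U_1,U_2\rangle-c^2\langle V_1,V_2\rangle .\tag{5.5}$$

Let

$$d_i=r_i-p_i,\qquad\bar U_i=U_i-p_iA,\qquad\bar V_i=V_i-p_iA,\qquad F=\kappa\bar U_1+\bar U_2 .$$

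By Lemma 5.2(i) and the definition of $F$,

$$\begin{aligned}
\langle U_1,U_2\rangle&=p_1p_2+p_2d_1+p_1d_2+\langle\bar U_1,\bar U_2\rangle,\\
\langle V_1,V_2\rangle&=p_1p_2+p_2(d_1+\varepsilon_1)+p_1(d_2+\varepsilon_2)+\langle\bar V_1,\bar V_2\rangle,\\
\|\bar U_i\|^2&=p_i(1-p_i)+(1-2p_i)d_i-\varepsilon_i,\\
2\langle\bar U_1,\bar U_2\rangle&=\kappa^{-1}\|F\|^2-\kappa\|\bar U_1\|^2-\kappa^{-1}\|\bar U_2\|^2 .
\end{aligned}$$

Insert these identities into (5.5). Since

$$\kappa p_1(1-p_1)=\kappa^{-1}p_2(1-p_2)=(1-c)p_1p_2,$$

the constant term equals $c^2p_1p_2=\cos^2\gamma$. The coefficient of $d_1$ is

$$c\{(2-c)p_2+\kappa\cos2\alpha\}=c\,\frac{\cos\beta\sin\gamma}{\sin\alpha}=\frac{\sin2\gamma}{\sin2\alpha},$$

and that of $d_2$ follows by symmetry. We arrive at

$$\langle A_1,A_2\rangle\ge\cos^2\gamma+\frac{\sin2\gamma}{\sin2\alpha}d_1+\frac{\sin2\gamma}{\sin2\beta}d_2+cQ,$$

where

$$Q=\kappa^{-1}\|F\|^2+(\kappa-cp_2)\varepsilon_1+(\kappa^{-1}-cp_1)\varepsilon_2-c\langle\bar V_1,\bar V_2\rangle .$$

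It remains to show that $Q\ge0$. The maps $\mathcal K$ and $\mathcal L$ are the same for both pairs. Lemma 5.2(ii) therefore gives

$$\bar V_2=\mathcal KF+\mathcal LD_2-\kappa\,\mathcal K\bar U_1 .$$

Take the inner product with $\kappa\bar V_1$. Apply (5.3) to the first two terms and Lemma 5.2(iii) to the third. The terms in $\|\bar V_1\|^2$ cancel, leaving

$$\kappa\langle\bar V_1,\bar V_2\rangle\le\tfrac32\|F\|^2+\tfrac34\varepsilon_2+\kappa^2p_1\varepsilon_1 .$$

Since $c\le2/3$, it follows that

$$Q\ge\kappa\Big\{1-c\Big(p_1+\frac{p_2}\kappa\Big)\Big\}\varepsilon_1+\frac1\kappa\Big(\frac12-c\kappa p_1\Big)\varepsilon_2 .$$

The right-hand side is non-negative by (5.4). $\square$

**Proof of Corollary 3.2.** For $k=mh$, the restriction follows from Theorem 3.1 by induction.

Conversely, the pairs of autocorrelations at lags $h$ and $k$ of real-valued stationary Gaussian series form a convex set. White noise and a constant series contribute $(0,0)$ and $(1,1)$. The periodic repetition of $k$ independent standard normal variables contributes $(0,1)$.

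If $h$ does not divide $k$, period $h$ contributes $(1,0)$, and the whole square is covered. If $k=mh$, sinusoids contribute $(\cos\theta,\cos m\theta)$ for $0\le\theta\le\pi/(2m)$. The convex hull of all these points contains the lower and the upper boundary of the asserted region, and hence the region itself. $\square$

**Proof of Theorem 3.3.** Optimality was shown in Example 4.4. The inequality is equivalent to the linear inequalities $S\le1+x/2+R/x$, $x>0$. By Lemma 5.1, we may thus replace $(\rho_h^2)$ by a matricial sequence with $r(0)=1$. We may also assume that $S>1$.

Attach the indices $s,t$ to the matrices $G,U,V,W$ of the pair $(B_s,B_t)$, and let $Z_{s,t}=B_s^{1/2}G_{s,t}$. As $G_{t,s}=G_{s,t}^\top$,

$$Z_{s,t}B_t^{1/2}=U_{s,t},\qquad Z_{s,t}Z_{s,t}^\top=V_{s,t},\qquad Z_{s,t}^\top Z_{s,t}=W_{t,s}.$$

With $(t,\sigma)$ uniformly distributed as before, put $A=B_t$ and $\mathbf U=\sum_iU_{t,t+\sigma h_i}$. Define $\mathbf V$ and $\mathbf W$ likewise, and let $\mathbf J=(\mathbf V+\mathbf W)/2$. By Lemma 5.2(i),

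$$\langle A,\mathbf U\rangle=\langle A,\mathbf J\rangle=S,\qquad\sum_i\|U_{t,t+\sigma h_i}\|^2\le S .\tag{5.6}$$

For given $t,i,j$, write $a=t+h_i$, $b=t+h_j$ and $s=t+h_i+h_j$, and let

$$Y=Z_{t,a}^\top Z_{t,b}+Z_{s,a}^\top Z_{s,b}.$$

The Frobenius inner product of $Y$ with $B_a^{1/2}B_b^{1/2}$ equals $\operatorname{tr}(U_{t,a}^\top U_{t,b})+\operatorname{tr}(U_{s,a}^\top U_{s,b})$. Sum over $i\ne j$ and average over $t$. The two terms correspond to $\sigma=1$ and $\sigma=-1$, so by (5.6) the result is at least $2(\|\mathbf U\|^2-S)$.

By cyclicity of the trace, the inner product of the two summands of $Y$ equals that of $Z_{t,a}Z_{s,a}^\top$ and $Z_{t,b}Z_{s,b}^\top$. Consequently,

$$|Y|^2\le\operatorname{tr}(V_{t,a}V_{t,b})+\operatorname{tr}(V_{s,a}V_{s,b})+\operatorname{tr}(W_{a,t}W_{a,s})+\operatorname{tr}(W_{b,t}W_{b,s}).$$

Sum over all $i,j$ and average over $t$. The first two terms give $2\|\mathbf V\|^2$. Each of the other two gives

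$$\frac1N\sum_{v=1}^N\operatorname{tr}\Big(\sum_iW_{v,v-h_i}\sum_jW_{v,v+h_j}\Big)\le\|\mathbf W\|^2 .$$

As $\langle\mathbf V,\mathbf W\rangle\ge0$, the total is at most $8\|\mathbf J\|^2$.

Now let $c\in[0,1]$. Expanding $|B_a^{1/2}B_b^{1/2}-cY/4|^2\ge0$, summing over $i\ne j$ and averaging over $t$, we obtain

$$R\ge c\big(\|\mathbf U\|^2-S\big)-\frac{c^2}2\|\mathbf J\|^2 .\tag{5.7}$$

By (5.2), the entries of $\mathbf J$ in an eigenbasis of $A$ are

$$\mathbf J_{jl}=\frac{\sqrt{\lambda_l}\,\mathbf U_{jl}+\sqrt{\lambda_j}\,\mathbf U_{lj}}{\sqrt{\lambda_j}+\sqrt{\lambda_l}} .$$

The same convex combination expresses the entries of $\mathbf J-SA$ through those of $\mathbf U-SA$. Hence $\|\mathbf J-SA\|^2\le2\|\mathbf U-SA\|^2$. By (5.6), this means

$$0\le\|\mathbf J\|^2-S^2\le2\big(\|\mathbf U\|^2-S^2\big).$$

Since $c^2\le c$, (5.7) now gives $R\ge(c-c^2/2)S^2-cS$. The choice $c=1-1/S$ yields $R\ge(S-1)^2/2$. $\square$

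**Proof of Corollary 3.4.** For (i), apply Theorem 3.3 to the lags $j,\dots,j+H$, for which $R=2\sum_{h=1}^H(H+1-h)\rho_h^2$.

For (ii), note that no difference of two elements of $L\cup(-L)$ lies in $L\cup(-L)$. Thus $R=0$ for every finite subset of $L\cup(-L)$, and Theorem 3.3 gives $2\sum_{h\in L}\rho_h^2\le1$. Conversely, if this bound holds, then

$$X_t=\sum_{h\in L}\sqrt{\rho_h}\,\big(\xi_{h,t}\,\psi_{h,1}+\xi_{h,t-h}\,\psi_{h,2}\big)+\Big(1-2\sum_{h\in L}\rho_h^2\Big)^{1/4}\xi_{0,t}\,\psi_0$$

has the prescribed values whenever $\sum_h\rho_h<\infty$, in particular for finite $L$.

In the remaining case we use local stationarity. Let $\pi_h=2\rho_h^2$ for $h\in L$ and $\pi_0=1-\sum_{h\in L}\pi_h$. For $h\in L\cup\{0\}$, let $Y^h$ be the $h$th summand above, rescaled so that its covariance operator has unit Hilbert–Schmidt norm; vanishing summands are omitted. A series $X_t^{(u)}=\sum_h\chi_h(u)Y_t^h$ has the prescribed values provided that

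$$\int_0^1\Big(\int_0^u\chi_h^2(w)\,dw\Big)^2du$$

is proportional to $\pi_h$. Square-integrability permits such a choice when $\sum_h\rho_h<\infty$, but we have not established it in general. **The sufficiency assertion in Corollary 3.4(ii) is therefore proved, and claimed, only for summable $(\rho_h)$, which includes every finite $L$.** The necessity assertion holds without this restriction. $\square$
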